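\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[colorlinks=true]{hyperref}

\def\R{{\mathbb R}}
\def\D{{\mathbb D}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\medskip}

\newtheorem{theorem}{Theorem}[section]
{\theorembodyfont{\rmfamily} \newtheorem{remark}[theorem]{Remark}}

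\title{Optimal Position of a Capsule in Heat Conduction:\\ The Kapitza Radius and a Loss of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a box heated through one face and containing a conductive capsule with thermal contact resistance, and we ask which capsules should be moved towards the heated wall. In any dimension, we prove that the mean charging time increases strictly with the distance to this wall if the capsule has a plane of symmetry parallel to the wall and satisfies an interior ball condition with the Kapitza radius. This radius is sharp, and the result gives the globally optimal position of every larger ball. For a disc in a square, we obtain the same position for the first eigenvalue, in an explicit range of parameters. Finally, we show that the tracking functional of Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim behaves differently: for small discs its minimizers break the symmetry of the square and concentrate at the two corners opposite to the heated wall.
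\end{abstract}

\section{Introduction}

The materials used to store heat are often poor conductors, and a usual remedy is to insert capsules of a better conductor. The benefit is limited by the contact resistance at the surface of the capsules. Azaiez, Doubova, Ervedoza, Jelassi and Mint Brahim \cite{ADEJM} study this situation in a square heated from below. They compute the shape gradient of a tracking functional, and their gradient algorithm drives a disc to the middle of the heated side. They point out that they can justify neither the symmetry nor the global optimality of this position, and they mention the first eigenvalue as another criterion, which they leave aside.

\medskip
This experiment raises a prior question: \emph{which capsules are attracted by the heated wall, and is the best position always symmetric?} A capsule with contact resistance may help the heat to cross it, but it behaves as an insulator for temperatures which oscillate rapidly along its boundary. Such oscillations are produced by the nearby walls, so that the direction in which the capsule should move is not evident.

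\medskip
Optimal placement is well understood for Dirichlet obstacles and for potentials, by reflection and the maximum principle (see \cite{HKK,Kesavan}, and \cite{ESH,Li} for the heat trace and the heat content). Mixed and Steklov conditions in eccentric annuli are treated in \cite{AAK,Ftouhi}. For a symmetric potential in a Neumann box, Baker, Loss and Stolz \cite{BLS} proved that the centre maximizes the first eigenvalue, and we borrow their argument for the displacements parallel to the heated wall. For two-phase conductors, the results on the position of an inclusion that we know are mostly perturbative, dealing with low contrast \cite{CLM}, nearly radial configurations \cite{Cavallina} or small inclusions \cite{AK}. Indeed, the shape derivative then contains tangential derivatives on the interface, which the reflection method does not compare.

\medskip
In the theory of composites, a sphere with contact resistance is known to leave a uniform field undisturbed when it has a critical radius, the Kapitza radius (see \cite{LV,TR}). Lipton related such size effects to a Steklov eigenvalue \cite{Lipton96}, and proved an isoperimetric inequality for the torsion of imperfectly bonded fibers \cite{Lipton99}. These works tell when an inclusion is useful. To our knowledge, monotonicity with respect to its position has not been obtained.

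\medskip
In this article, we show that the Kapitza radius is the sharp threshold for this monotonicity when the criterion is the mean charging time. No assumption of small size, low contrast or distance to the walls is made. The key observation is that a capsule in which a ball of this radius can roll does not increase the resistance of any straight line. We then treat the first eigenvalue, in a range which contains the data of \cite{ADEJM}, and we prove that symmetry fails in general for the functional of \cite{ADEJM}. Section~\ref{Sec-Results} contains the statements and their proofs. In Section~\ref{Sec-Comparison}, we compare them with the experiment described above.

\section{Mathematical setting and results}\label{Sec-Results}

We first describe the model and three criteria. We then state the main result and the results specific to balls, before giving the proofs.

\subsection{Statement of the problem}

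Let $d\geq2$, let $\omega\subset\R^{d-1}$ be a product of bounded open intervals, with centre $\xi_c$, and set
$$
\Omega=\omega\times(0,H),\qquad \Gamma_0=\omega\times\{0\},\qquad \Gamma_n=\partial\Omega\setminus\Gamma_0 .
$$
Points are written $(x,y)$ with $x\in\omega$. The capsule is a smooth open set $\O\Subset\Omega$ with outward normal $\nu$, and $\S=\Omega\setminus\overline\O$. Given a conductivity $\kappa>1$ and a resistance $R>0$, the temperature $u=(u_\S,u_\O)$ solves
\begin{equation}\label{Eq-u}
\left\{\begin{array}{ll}
\partial_tu_\S-\Delta u_\S=0 &\hbox{ in }\S,\\[1mm]
\partial_tu_\O-\kappa\Delta u_\O=0 &\hbox{ in }\O,\\[1mm]
\partial_\nu u_\S=\kappa\,\partial_\nu u_\O=(u_\S-u_\O)/R &\hbox{ on }\partial\O,\\[1mm]
\partial_nu_\S=0\hbox{ on }\Gamma_n,\qquad u_\S=1 &\hbox{ on }\Gamma_0,
\end{array}\right.
\end{equation}
with $u(0,\cdot)=0$. For $\Omega=(0,1)^2$ this is the model of \cite{ADEJM}, with the wall temperature normalized to $1$.

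On $V=\{\varphi\in H^1(\S)\times H^1(\O):\varphi_\S=0\hbox{ on }\Gamma_0\}$, we set $[\varphi]=\varphi_\O-\varphi_\S$ and
$$
a(\varphi,\psi)=\int_\S\nabla\varphi\cdot\nabla\psi+\kappa\int_\O\nabla\varphi\cdot\nabla\psi+\frac1R\int_{\partial\O}[\varphi][\psi],\qquad \|\varphi\|_a^2=a(\varphi,\varphi).
$$
If $\mathcal L$ is the associated operator on $L^2(\Omega)$, then $v=1-u=e^{-t\mathcal L}1$. Since $a$ is a Dirichlet form, $0\leq v\leq1$ and $v$ is nonincreasing in time. The first eigenvalue $\lambda_1(\O)$ of $\mathcal L$ is simple, with a positive eigenfunction. This eigenfunction and $w=\mathcal L^{-1}1$ are smooth on $\overline\O$ and, by reflection in the walls, on $\overline\S$.

\medskip
Fast charging can be expressed by maximizing $\lambda_1(\O)$, by minimizing the functional of \cite{ADEJM},
$$
J(\O)=\int_0^T\!\!\!\int_\S|u-1|^2,
$$
or by minimizing its counterpart on the whole box and for all times,
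\begin{equation}\label{Def-E}
E(\O)=2\int_0^\infty\!\!\!\int_\Omega|u-1|^2=\int_0^\infty\!\!\!\int_\Omega(1-u)=\int_\Omega w=\max_{\varphi\in V}\Big(2\int_\Omega\varphi-\|\varphi\|_a^2\Big).
\end{equation}
The quotient $E/|\Omega|$ is the \emph{mean charging time}, that is, the average time at which the stored heat has entered the box. Without capsule, $w$ becomes $w_0(y)=Hy-y^2/2$, and we put $E_0=\int_\Omega w_0$. The Kapitza radius is
$$
r_c=\frac{\kappa R}{\kappa-1}.
$$

\subsection{Attraction by the heated wall: main result}

\begin{theorem}\label{ThmMain}
Let $\O_*\subset\R^d$ be a nonempty smooth bounded open set with connected exterior, symmetric with respect to $\{y=0\}$. We consider the translates $\O_{\xi,h}=(\xi,h)+\O_*$ such that $\O_{\xi,h}\Subset\Omega$.

\smallskip
{\rm(i)} Assume that each point of $\partial\O_*$ lies on the boundary of an open ball of radius $r_c$ contained in $\O_*$. Then
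\begin{equation}\label{Main-Ineq}
\frac{\partial}{\partial h}E(\O_{\xi,h})\geq\frac12\int_\omega\Big(|\partial_yw(x,0)-H|^2+|\nabla_xw(x,H)|^2\Big)dx>0 .
\end{equation}

{\rm(ii)} Assume that $\O_*$ is symmetric with respect to each hyperplane $\{x_i=0\}$. Then, with or without the ball condition, $E(\O_{\xi,h})>E(\O_{\xi_c,h})$ for $\xi\neq\xi_c$.
\end{theorem}

\begin{remark}
The capsule need not be convex or connected. For instance, (i) applies to any finite family of balls with disjoint closures and radii at least $r_c$ which is symmetric with respect to a horizontal plane. \hfill$\blacksquare$
\end{remark}

\subsection{Optimal position when $\O$ is a ball}

Theorem~\ref{ThmMain} shows that a minimizer may not exist unless a clearance is imposed. For $\delta>0$, let $\cU_{r,\delta}$ be the class, assumed nonempty, of balls of radius $r$ in $\Omega$ at distance at least $\delta r$ from $\partial\Omega$. The three criteria are continuous on this compact class. We denote the centre of the ball by $(\xi,h)$ and set
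$$
\mu_n=\Big(\frac1\kappa+\frac{nR}{r}\Big)^{-1}\quad(n\geq1),\qquad \gamma=1-\frac1\kappa-\frac Rr .
$$
The conditions $r\geq r_c$, $\mu_1\geq1$ and $\gamma\geq0$ are equivalent.

\begin{theorem}\label{ThmBall}
If $r\geq r_c$, the unique minimizer of $E$ in $\cU_{r,\delta}$ is centred at $(\xi_c,(1+\delta)r)$. If $r<r_c$, every minimizer satisfies
\begin{equation}\label{Top}
\xi=\xi_c,\qquad (H-h)^2\leq\frac{\kappa+(2+\delta)^2R/r}{1-\mu_1}\,r^2 .
\end{equation}
\end{theorem}

The bound \eqref{Top} does not depend on $\Omega$. A ball of any radius $r<r_c$ thus goes to the cold end of a sufficiently tall box, and $r_c$ cannot be decreased in Theorem~\ref{ThmMain}.

\begin{theorem}\label{ThmEig}
Let $\Omega=(0,1)^2$. There is an absolute constant $C_0\geq10$ with the following property. Assume that
$$
{\rm(a)}\quad r\leq1/5\ \hbox{ and }\ \gamma\geq3/4,\qquad\hbox{or}\qquad{\rm(b)}\quad\gamma\geq C_0\,r .
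$$
Then, for discs of radius $r$ compactly contained in $\Omega$, we have $\partial_h\lambda_1(1/2,h)<0$, and $\lambda_1(\xi,h)<\lambda_1(1/2,h)$ for $\xi\neq1/2$. In particular, the unique maximizer of $\lambda_1$ in $\cU_{r,\delta}$ is centred at $(1/2,(1+\delta)r)$.
\end{theorem}

For fixed $\kappa$, condition (b) covers every fixed ratio $r/r_c>1$ once $r$ is small. In contrast with Theorem~\ref{ThmMain}~(ii), the last result shows that the symmetric position is not always optimal for $J$.

\begin{theorem}\label{ThmJ}
Let $\Omega=(0,1)^2$, and fix $\kappa>1$ and $T,\delta,R_0>0$. There exist $r_0,M>0$ such that, if $R\leq R_0$ and $r\leq\min(r_0,r_c)$, the centre of every minimizer of $J$ in $\cU_{r,\delta}$ is at distance at most $Mr$ from one of the corners $(0,1)$ and $(1,1)$.
\end{theorem}

\subsection{Proof of Theorems \ref{ThmMain} and \ref{ThmBall}}\label{Sec-Proof-Main}

We write $\O=\O_{\xi,h}$ and, in the rest of the paper,
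$$
X=x-\xi,\qquad\eta=y-h,\qquad b=H-h .
$$
In Steps 1 to 4, $r$ is any number such that $r<\min(h,b)$ and $\overline\O\subset\{|\eta|<r\}$. For a function $f$ on $\omega$, we denote by $\bar f$ its mean value and put $f^\circ=f-\bar f$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\omega,dx/|\omega|)$, and $K=(-\Delta_x)^{1/2}$ acts on functions of zero mean, with Neumann conditions.

\step{Step 1: Resistance of the vertical lines.}

By Sard's theorem, for almost every $x$ the segment $\{x\}\times\{|\eta|<r\}$ meets $\partial\O$ transversally, at finitely many points. On this segment, let $\cR_x$ be the measure with density $1$ in $\S$, density $1/\kappa$ in $\O$, and a mass $R|\nu_y|$ at each crossing. We set
$$
\cE_x(\varphi)=\int\Big|\frac{d\varphi}{d\cR_x}\Big|^2d\cR_x=\int(\one_\S+\kappa\one_\O)|\partial_y\varphi|^2d\eta+\sum_{\rm crossings}\frac{[\varphi]^2}{R|\nu_y|}.
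$$
As in Rayleigh's cutting method, we drop the horizontal derivatives. Since $dx=|\nu_y|\,d\sigma$ on $\partial\O$, the part of $\|\varphi\|_a^2$ carried by the band $\{|\eta|<r\}$ is at least $\int_\omega\cE_x(\varphi)\,dx$.

Consider a component of the intersection of the segment with $\O$, of length $l$ and with endpoints $P^\pm$. The interior ball tangent at $P^\pm$ cuts from the segment a chord of length $2r_c|\nu_y(P^\pm)|$, which lies in this component. Hence
$$
R\big(|\nu_y(P^+)|+|\nu_y(P^-)|\big)\leq Rl/r_c=(1-1/\kappa)\,l .
$$
The total mass of $\cR_x$ is therefore at most $2r$, and
\begin{equation}\label{Line}
\big|\varphi|_{\eta=r}-\varphi|_{\eta=-r}\big|^2\leq2r\,\cE_x(\varphi).
\end{equation}

\step{Step 2: Computing the derivative with respect to $h$.}

Let $\theta$ be smooth, equal to $1$ near $[h-r,h+r]$, with $\theta(0)=\theta(H)=0$. For small $s$, the map $(x,y)\mapsto(x,y+s\theta(y))$ preserves $\Omega$ and translates $\O$. Pulling \eqref{Def-E} back, we get a coercive quadratic problem on a fixed space, depending smoothly on $s$. Differentiating at the maximizer gives
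$$
\partial_hE=\int_\Omega\theta'(y)\big(2w+|\partial_yw|^2-|\nabla_xw|^2\big).
$$
In the two slabs $|\eta|\geq r$, conservation of the flux gives $\partial_y\bar w=H-y$, and separation of variables gives
$$
w^\circ=K^{-1}\sinh(Ky)\,w_-\quad(\eta\leq-r),\qquad w^\circ=K^{-1}\cosh(K(H-y))\,w_+\quad(\eta\geq r),
$$
where $w_-=\partial_yw^\circ|_{y=0}$ and $w_+=Kw^\circ|_{y=H}$. Thus $2\bar w+|\partial_y\bar w|^2$ is constant in each slab, and $\|\partial_yw^\circ\|^2-\|Kw^\circ\|^2$ equals $\|w_-\|^2$ in the lower one and $-\|w_+\|^2$ in the upper one.

Let $w_e$ and $w_o$ be the even and odd parts of $w$ with respect to $\eta$ in the band, and let $f=w_o|_{\eta=r}$. With $W^2=\|w_-\|^2+\|w_+\|^2$, we obtain
\begin{equation}\label{Force}
|\omega|^{-1}\partial_hE=W^2+(b+r)^2-(b-r)^2-4\bar f=W^2-4(\bar f-rb).
\end{equation}
We also introduce $\zeta_o=(\partial_\eta+K)w_o^\circ|_{\eta=r}$ and $\zeta_e=(\partial_\eta+K)w_e^\circ|_{\eta=r}$. These are the half sum and the half difference of $e^{-K(b-r)}w_+$ and $e^{-K(h-r)}w_-$, so that
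\begin{equation}\label{Zeta}
\|\zeta_o\|^2+\|\zeta_e\|^2\leq W^2/2 .
\end{equation}

\step{Step 3: Estimate of the odd part.}

By the symmetry of $\O$, the function $w_o$ solves the transmission problem in the band with no source. Its energy there is $2|\omega|\langle f,\partial_\eta w_o|_{\eta=r}\rangle$, and $\partial_\eta w_o|_{\eta=r}=b+\zeta_o-Kf^\circ$. By \eqref{Line},
$$
\frac1r\big(\bar f^2+\|f^\circ\|^2\big)\leq b\bar f+\|\zeta_o\|\,\|f^\circ\| .
$$
Using $(\bar f-rb)^2\geq0$ and \eqref{Zeta}, we deduce
$$
b(\bar f-rb)\leq\frac{\bar f^2}{r}-b\bar f\leq\frac r4\|\zeta_o\|^2\leq\frac r8W^2 .
$$
Since $r<b$, formula \eqref{Force} gives $\partial_hE\geq|\omega|W^2/2$, which is the first inequality in \eqref{Main-Ineq}.

\step{Step 4: The capsule is never invisible.}

If $W=0$, then $w=w_0$ in the lower slab, hence in the connected set $\S$. We show that this is impossible, without using the ball condition. If $w_\S=w_0$, then $\kappa w_\O-w_0$ is harmonic in $\O$ with zero normal derivative, hence locally constant. As $w_0=H^2/2-(b-\eta)^2/2$, the jump condition becomes
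$$
r_c\,\nu_y=\frac{c}{b-\eta}-\frac{b-\eta}2\quad\hbox{ on }\partial\O,
$$
with $c$ locally constant. Adding the same identity at the mirror point, we get $c/(b-\eta)+c'/(b+\eta)=b$ on an interval of values of $\eta$. This cannot hold, since the left hand side is a rational function vanishing at infinity. Item (i) is proved.

\step{Step 5: Horizontal displacements.}

We follow \cite[Lemma 4.1]{BLS}. Let $w$ correspond to $\O_{\xi_c,h}$. By symmetry, its traces on opposite lateral faces agree. We extend it periodically in $x$ and translate it by $\xi-\xi_c$. This gives an admissible function in \eqref{Def-E} for $\O_{\xi,h}$, with value $E(\O_{\xi_c,h})$. Hence $E(\O_{\xi,h})\geq E(\O_{\xi_c,h})$.

If equality holds, this function is the maximizer and satisfies the Neumann conditions. If $\xi$ and $\xi_c$ differ in their $i$-th coordinate, $\partial_{x_i}w$ then vanishes on a hyperplane $\{x_i=c\}$ which, together with a lateral face, bounds a box free of capsule. In this box $w=w_0$ by uniqueness, which contradicts Step 4. Theorem~\ref{ThmMain} is proved.

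\step{Step 6: Balls of radius $r<r_c$.}

Only \eqref{Top} remains to be shown. In \eqref{Def-E}, we take $\varphi=w_0-(1-\mu_1/\kappa)\,b\,\eta\,\one_\O$. Since $1-\mu_1/\kappa=\mu_1R/r$ and $\int_{\partial\O}\eta^2=r|\O|$, we find
$$
E-E_0\geq(1-\mu_1)b^2|\O|-(\kappa-1)\int_\O\eta^2\geq\big((1-\mu_1)b^2-\kappa r^2\big)|\O| .
$$
On the other hand, $E=\int_{\S\cup\O}\nabla w_0\cdot\nabla w-\int_{\partial\O}\partial_\nu w_0\,[w]$ and $E=\|w\|_a^2$. The Cauchy--Schwarz inequality gives
$$
E-E_0\leq R\int_{\partial\O}|\partial_\nu w_0|^2\leq\frac Rr(b+r)^2|\O| .
$$
Comparing a minimizer with a ball for which $b=(1+\delta)r$, we obtain \eqref{Top}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{ThmEig}}

Let $\xi=1/2$, $\lambda=\lambda_1=k^2$, and let $\phi>0$ be the normalized eigenfunction, which is even in $X$. We first test the Rayleigh quotient with $\sin\big(\pi t(y)/(2-4r)\big)$, where $t(y)$ is the length of $(0,y)\setminus(h-r,h+r)$. This gives $k\leq\pi/(2-4r)$. Since $r\leq1/5$, and $r\leq1/10$ in case (b), we have
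\begin{equation}\label{Numbers}
\lambda<7,\qquad\lambda<4\ \hbox{ if }r\leq\tfrac1{10},\qquad kr\leq\frac\pi6,\qquad r\leq Z_0:=\frac{\tan kr}{k}\leq r+\frac25\lambda r^3 .
\end{equation}
We now let $K=(-\partial_x^2-\lambda)^{1/2}$ act on functions which are even in $X$ and have zero mean. Then $K\geq(4\pi^2-7)^{1/2}>5.6$.

\step{Step 1: Computing the derivative with respect to $h$.}

Let $\phi_e,\phi_o$ be the even and odd parts of $\phi$ in the band $|\eta|\leq r$, and define $W,\zeta_e,\zeta_o$ from $\phi$ as in Section~\ref{Sec-Proof-Main}. The formulas for the nonconstant modes are unchanged, so \eqref{Zeta} still holds. At $\eta=r$, we set
$$
f_e=\bar\phi_e,\qquad f_o=\bar\phi_o,\qquad q_e=-\partial_\eta\bar\phi_e,\qquad q_o=\partial_\eta\bar\phi_o .
$$
Since $\phi>0$ and $\partial_y\bar\phi(h\pm r)=\lambda\int_{\{y>h\pm r\}}\phi$, we have $f_e>|f_o|$ and $q_o>q_e>0$. The same change of variables as before gives
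\begin{equation}\label{Force-Eig}
-\partial_h\lambda=\int_\Omega\theta'\big(|\partial_y\phi|^2+\lambda\phi^2-|\partial_x\phi|^2\big)=W^2+4q_oq_e-4\lambda f_of_e .
\end{equation}
It is thus enough to prove
\begin{equation}\label{Goal}
\|\zeta_o\|^2+\|\zeta_e\|^2+2q_oq_e>2\lambda f_of_e .
\end{equation}

We work on the half band $\Sigma=\{0<\eta<r\}$, with restrictions of elements of $H^1(\S)\times H^1(\O)$ which are even in $X$. In Steps 1 to 5, $\bar\varphi$ and $\varphi^\circ$ refer to the trace at $\eta=r$. Let $a_\Sigma$ be the part of $a$ carried by $\Sigma$, and
$$
\cQ(\varphi,\psi)=a_\Sigma(\varphi,\psi)-\lambda\int_\Sigma\varphi\psi+\langle K\varphi^\circ,\psi^\circ\rangle,\qquad\cQ(\varphi)=\cQ(\varphi,\varphi).
$$
Green's formula yields
\begin{equation}\label{Green-Eig}
\cQ(\phi_o)=q_of_o+\langle\zeta_o,\phi_o^\circ\rangle,\qquad\cQ(\phi_e,\varphi)=-q_e\bar\varphi+\langle\zeta_e,\varphi^\circ\rangle .
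\end{equation}
We restrict $\cR_x$ and $\cE_x$ to $0<\eta<r$. With $s=(r^2-X^2)_+^{1/2}$, the measure $\cR_x$ has density $1/\kappa$ on $(0,s)$, a mass $Rs/r$ at $s$, and density $1$ on $(s,r)$.

\step{Step 2: Estimate of the odd part.}

On functions vanishing at $\eta=0$, the Green kernel of $\cE_x$ is $\cR_x([0,\min(\eta,\eta')])$. It is at most $\min(\eta,\eta')$, and equals $r-\gamma s$ at $(r,r)$. Since $\lambda r^2/2<1$, the Green kernel of $\cE_x-\lambda\int_0^r|\cdot|^2$ is given by a Neumann series with nonnegative terms. We compare it term by term with the series for $s=0$, whose sum at $(r,r)$ is $Z_0$. This gives
$$
\cE_x(\varphi)-\lambda\int_0^r\varphi^2\,d\eta\geq\frac{\varphi(x,r)^2}{Z_0-\gamma s}\qquad\hbox{if }\varphi|_{\eta=0}=0 .
$$
The integral in $x$ of the right hand side is at least $\bar\varphi^2/(Z_0-\gamma\pi r^2/2)$, by the Cauchy--Schwarz inequality. It is also at least $(\bar\varphi^2+\|\varphi^\circ\|^2)/Z_0$. Consequently
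\begin{equation}\label{Odd-Form}
\cQ(\phi_o)\geq Af_o^2+\frac A2\|\phi_o^\circ\|^2
\end{equation}
for every $A>0$ such that
\begin{equation}\label{Choice-A}
A\leq\min\Big(11,\frac1{Z_0-\gamma\pi r^2/2}\Big),\qquad\hbox{or}\qquad r\leq\frac1{10}\ \hbox{ and }\ A\leq\frac1{Z_0-\gamma\pi r^2/4}.
\end{equation}
In the first case we use the first bound and $K>5.6$. In the second case we average the two bounds, and use the convexity of $t\mapsto1/t$ and $A\leq1/Z_0+1$. From \eqref{Green-Eig} and \eqref{Odd-Form},
\begin{equation}\label{Odd}
q_o\geq Af_o-\frac{\|\zeta_o\|^2}{2Af_o}\qquad\hbox{if }f_o>0 .
\end{equation}

\step{Step 3: Estimate of the even part.}

Suppose that we have a number $B_1$ and a function $\psi$, equal to $1$ at $\eta=r$, such that
\begin{equation}\label{Even-Form}
\cQ(\varphi)\geq-B_1\bar\varphi^2+4\|\varphi^\circ\|^2\quad\hbox{for all }\varphi,\qquad B:=-\cQ(\psi)>0 .
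\end{equation}
We claim that
\begin{equation}\label{Even}
q_e\geq Bf_e-\varepsilon\|\zeta_e\|,\qquad\hbox{where }\varepsilon=\tfrac12(B_1-B)^{1/2}.
\end{equation}
Indeed, $z=\phi_e-f_e\psi$ satisfies $\bar z=0$ and $\cQ(z,\psi)=Bf_e-q_e$, and we may assume that this number is positive. Then \eqref{Green-Eig} gives $4\|z^\circ\|^2\leq\cQ(z)\leq\|\zeta_e\|\,\|z^\circ\|$, so that $\cQ(z)\leq\|\zeta_e\|^2/4$. The Cauchy--Schwarz inequality for the nonnegative form $\cQ(\varphi)+B_1\bar\varphi^2$ gives $\cQ(z,\psi)^2\leq(B_1-B)\cQ(z)$, which is \eqref{Even}.

\step{Step 4: A sufficient condition.}

We show that \eqref{Goal} holds as soon as
\begin{equation}\label{Criterion}
A^2\geq4\lambda,\qquad2AB-A^2\varepsilon^2>2\lambda .
\end{equation}
Assume first that $Af_o\geq Bf_e$. For nonnegative numbers with $q_i\geq a_i-e_i$, one has $q_1q_2\geq a_1a_2-a_1e_2-a_2e_1$. Hence \eqref{Odd} and \eqref{Even} give
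$$
2q_oq_e\geq2ABf_of_e-\|\zeta_o\|^2-2A\varepsilon f_o\|\zeta_e\|\geq2ABf_of_e-A^2\varepsilon^2f_o^2-\|\zeta_o\|^2-\|\zeta_e\|^2,
$$
and \eqref{Goal} follows from $0<f_o<f_e$. Assume next that $Af_o<Bf_e$. By \eqref{Criterion}, $AB>\lambda(1+2\varepsilon^2)$. Using $q_o>q_e$, \eqref{Even} and the Cauchy--Schwarz inequality, we get
$$
\|\zeta_e\|^2+2q_oq_e\geq\|\zeta_e\|^2+2q_e^2\geq\frac{2B^2f_e^2}{1+2\varepsilon^2}>\frac{2\lambda Bf_e^2}{A}>2\lambda f_of_e .
$$

\step{Step 5: Choice of the constants.}

Let $I_j=\int\eta^j\,d\cR_x$. On a vertical segment, $z=\varphi-\varphi(x,r)$ satisfies $\int_0^rz^2\leq I_1\cE_x(\varphi)$ and $|\int_0^rz|^2\leq I_2\cE_x(\varphi)$. Therefore
\begin{equation}\label{Even-Line}
\cE_x(\varphi)-\lambda\int_0^r\varphi^2\,d\eta\geq-\Big(\lambda r+\frac{\lambda^2I_2}{1-\lambda I_1}\Big)\varphi(x,r)^2 .
\end{equation}
Here $I_j\leq r^{j+1}$, and more precisely $(j+1)I_j=r^{j+1}+s^{j+1}\big(1/\kappa+(j+1)R/r-1\big)$.

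\medskip
\emph{Case} (a). As $1/\kappa+3R/r<1$, we have $I_1\leq r^2/2$ and $I_2\leq r^3/3$. The coefficient in parentheses in \eqref{Even-Line} is thus at most $B_1=\lambda r+\frac25\lambda^2r^3$, which is less than $1.6$. Since $K>5.6$, \eqref{Even-Form} holds with $\psi=1$, and then $B=\lambda r$ and $\varepsilon^2=\lambda^2r^3/10$. We take
$$
A=\frac1r+\frac\lambda{14}\leq\frac1{r-\lambda r^2/14}.
$$
If $r\geq1/10$, then $A<11$ and $\lambda(\frac25r+\frac1{14})<1.07<3\pi/8$. If $r\leq1/10$, then $\lambda(\frac25r+\frac1{14})<0.45<3\pi/16$. In both cases \eqref{Choice-A} follows from \eqref{Numbers} and $\gamma\geq3/4$. Finally $A^2\geq25+5\lambda/7>4\lambda$ and, since $Ar\leq1.1$,
$$
2AB-A^2\varepsilon^2-2\lambda=\lambda^2r\Big(\frac17-\frac{(Ar)^2}{10}\Big)>0 .
$$

\emph{Case} (b). For $|X|\geq r$, the left hand side of \eqref{Even-Line} is at least $-\lambda Z_0\varphi(x,r)^2$, with equality for $\psi_0=\cos(k\eta)/\cos(kr)$. For $|X|<r$, it is at least $-(\lambda Z_0+2\lambda^2r^3)\varphi(x,r)^2$. Moreover $\int_{|X|<r}\varphi(x,r)^2dx\leq4r\bar\varphi^2+2\|\varphi^\circ\|^2$ and $\lambda Z_0+4\lambda^2r^3<1.6$. We can thus take $B_1=\lambda Z_0+8\lambda^2r^4$.

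Let $\chi=\min\big(1,(2-|X|/r)_+\big)$ and $\psi=\psi_0-\chi(\psi_0-1)$. This function is continuous, and equal to $1$ on $\O\cap\Sigma$ and at $\eta=r$. Hence, with absolute constants $C$,
$$
\cQ(\psi)=\int_\Sigma\big(|\nabla\psi|^2-\lambda\psi^2\big)\leq-\lambda Z_0+\int_\Sigma\big|\nabla\big(\chi(\psi_0-1)\big)\big|^2\leq-\lambda Z_0+C\lambda^2r^4 .
$$
Thus $B\geq\lambda Z_0-C\lambda^2r^4$ and $\varepsilon^2\leq C\lambda^2r^4$. We take $A=(Z_0-\gamma\pi r^2/4)^{-1}$, which lies between $1/(2r)$ and $2/r$. Then $A^2\geq25>4\lambda$ and
$$
2AB-A^2\varepsilon^2-2\lambda\geq\lambda r\,(\pi\gamma/4-Cr),
$$
which is positive if $C_0$ is large enough; in particular $B>0$. We have proved that $\partial_h\lambda<0$ in both cases.

\step{Step 6: Horizontal displacements.}

The periodic translation of Section~\ref{Sec-Proof-Main}, Step 5, gives $\lambda_1(\xi,h)\leq\lambda_1(1/2,h)$. If equality holds with $\xi\neq1/2$, then $\phi$ is a positive eigenfunction of a rectangle of height $1$ free of capsule, with the same mixed conditions. Hence $\phi$ is a multiple of $\sin(\pi y/2)$ in this rectangle, and then in $\S$. The integral in \eqref{Force-Eig} vanishes, which contradicts $\partial_h\lambda<0$. \hfill$\blacksquare$

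\subsection{Proof of Theorem \ref{ThmJ}}

The leading term of $J$ for a small disc does not depend on $\xi$, so that we need an expansion of order $r^4$, valid at distances of order $r$ from the walls. Constants depend only on $\kappa,T,\delta,R_0$, and $r$ is small. We write ``const'' for quantities which do not depend on the position of the disc, and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. The mean value on $\partial\O$ is denoted by $\langle\cdot\rangle$, and $\O'$ is the concentric disc of radius $(1+\delta)r$.

\step{Step 1: Stationary correctors.}

For $\varphi\in V$, let $\tilde\varphi\in H^1(\Omega)$ be equal to $\varphi_\S$ in $\S$ and harmonic in $\O$. The rescaled trace and Poincar\'e inequalities in $\O'\setminus\O$ and in $\O$, and the embedding $H^1(\Omega)\subset L^8(\Omega)$, give
\begin{equation}\label{Basic}
\|\tilde\varphi\|_{H^1(\Omega)}+r^{1/4}|\langle\varphi_\S\rangle|+r^{-1}\|\varphi_\O-\langle\varphi_\O\rangle\|_{L^2(\O)}+r^{1/2}|\langle[\varphi]\rangle|\leq C\|\varphi\|_a .
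\end{equation}
In particular $\|\varphi\|_{L^2(\Omega)}\leq C\|\varphi\|_a$ and
\begin{equation}\label{L1}
\|\varphi\|_{L^1(\O)}\leq Cr^{7/4}\|\varphi\|_a+\pi r^2|\langle[\varphi]\rangle|\leq Cr^{3/2}\|\varphi\|_a .
\end{equation}
For a smooth function $\psi(y)$, let $|\psi|_j=\sup_\O|\psi^{(j)}|$, let $\widehat\psi$ be the mean value of $-\psi''$ on $\O$, and define $\cC\psi\in V$ by
$$
a(\cC\psi,\varphi)=\ell_\psi(\varphi):=(1-\kappa)\int_\O\nabla\psi\cdot\nabla\varphi-\int_{\partial\O}\partial_\nu\psi\,[\varphi],\qquad\varphi\in V .
$$
If $\psi(0)=\psi'(1)=0$, then $(-\psi'',\varphi)=a(\psi,\varphi)+\ell_\psi(\varphi)$. For instance, $w=w_0+\cC w_0$. We split
$$
\cC\psi=\cC^0\psi+\tau\widehat\psi\,\one_\O,\qquad\tau=Rr/2 .
$$
Then $\cC^0\psi$ is defined as $\cC\psi$, with $\partial_\nu\psi-\langle\partial_\nu\psi\rangle$ in place of $\partial_\nu\psi$. Testing with $\one_\O$ shows that $\langle[\cC^0\psi]\rangle=0$. We claim that
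\begin{equation}\label{Corr}
\|\cC^0\psi\|_a\leq Cr|\psi|_1,\qquad\|\cC^0\psi\|_{L^1(\O)}\leq Cr^{11/4}|\psi|_1,\qquad\|\cC^0\psi\|_{L^2(\Omega)}\leq Cr^{7/4}|\psi|_1 .
\end{equation}
The first bound follows from the rescaled trace inequality, since the mean value of $[\varphi]$ may be subtracted. The second one, and the third one on $\O$, then follow from \eqref{L1} and \eqref{Basic}.

For the bound on $\S$, put $z=\cC^0\psi$ and let $\varphi\in H^2(\Omega)$ solve $-\Delta\varphi=\tilde z$ with the homogeneous mixed conditions. Let $\varphi_1=\chi(\varphi-\varphi_*)$, where $\varphi_*$ is the mean value of $\varphi$ on $\O'$, and $\chi=1$ on $\O$, $\chi=0$ outside $\O'$, $|\nabla\chi|\leq C/r$. Since $\varphi-\varphi_1$ is constant on $\overline\O$, we have $a(z,\varphi-\varphi_1)=0$. Using $\nabla\varphi\in L^8$, we get
$$
\|\tilde z\|_{L^2}^2=\int_\Omega\nabla\tilde z\cdot\nabla\varphi_1\leq C\|z\|_a\|\nabla\varphi\|_{L^2(\O')}\leq Cr^{3/4}\|z\|_a\|\tilde z\|_{L^2},
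$$
which completes the proof of \eqref{Corr}.

Finally we set
$$
\cB(\psi_1,\psi_2)=\ell_{\psi_1}(\psi_2+\cC\psi_2)=\cB^0(\psi_1,\psi_2)+\pi r^2\tau\widehat\psi_1\widehat\psi_2,
$$
where $\cB^0(\psi_1,\psi_2)=(1-\kappa)\int_\O\psi_1'\psi_2'+a(\cC^0\psi_1,\cC^0\psi_2)$. We have
\begin{equation}\label{B}
|\cB^0(\psi_1,\psi_2)|\leq Cr^2|\psi_1|_1|\psi_2|_1,\qquad\cB(w_0,w_0)=E-E_0,\qquad\cB^0(y,y)\geq(1-\mu_1)\pi r^2\geq0 .
\end{equation}
The last inequality comes from $\|\cC y\|_a^2\geq\ell_y(\varphi)^2/\|\varphi\|_a^2=\pi r^2\kappa^2/(\kappa+r/R)$, for $\varphi=\eta\one_\O$.

\step{Step 2: An identity for $J$.}

Let $v_0(t,y)$ and $J_0$ correspond to the square without capsule. The error $e=v-v_0$ satisfies
\begin{equation}\label{Eq-e}
(\partial_te,\varphi)+a(e,\varphi)=\ell_{v_0}(\varphi),\qquad e(0)=0 .
\end{equation}
The adjoint state $g(t)=\frac12\int_t^{2T-t}v_0(t')\,dt'$ solves $-\partial_tg-\partial_y^2g=v_0$, with $g(T)=0$. Testing \eqref{Eq-e} with $g+\cC g$ and integrating by parts in time, we get
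$$
\int_0^T(v_0,e)=\int_0^T\big(\cB(v_0,g)+(e,\cC\partial_tg)\big).
$$
Expanding $(v_0+e)^2$, we deduce
\begin{multline}\label{Identity}
J=J_0-\int_0^T\!\!\!\int_\O v_0^2+2\int_0^T\cB(v_0,g)-2\int_0^T\!\!\!\int_\O\big(v_0-\tau\widehat{\partial_tg}\big)e\\
+2\int_0^T(e,\cC^0\partial_tg)+\int_0^T\!\!\!\int_\S e^2 .
\end{multline}

\step{Step 3: Reduction to a stationary problem near the top.}

Assume that $b\leq1/8$, and recall that $r<b$. The functions
$$
m_0(t)=v_0(t,1),\qquad m_1=-m_0',\qquad m_2(t)=\tfrac12\big(m_0(t)-m_0(2T-t)\big)
$$
are positive on $(0,T)$. Both $v_0$ and $g$ are smooth on $[0,T]\times[\frac12,1]$ and extend evenly across $y=1$. By Taylor's formula,
\begin{equation}\label{Taylor}
v_0=m_0+m_1(w_0-\tfrac12)+O(b^4)\ \hbox{ on }\O,\qquad|v_0-m_1w_0|_j+|g-m_2w_0|_j\leq Cb^{4-j}\quad(j=1,2),
\end{equation}
and the same holds for the time derivatives. Also $|w_0|_1\leq2b$.

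Let $c(t)$ solve $\tau c'+c=\tau\widehat{v_0}$ with $c(0)=0$. Since $\widehat{v_0}(0)=0$, this equation and its derivative give $|c|+|c'|\leq Cr$. Moreover $c={\rm const}+O(rb^2)$, because $\widehat{v_0}=m_1+O(b^2)$. The function $e_1=e-c\one_\O-\cC^0v_0$ vanishes at $t=0$ and satisfies
$$
(\partial_te_1,\varphi)+a(e_1,\varphi)=-(\cC^0\partial_tv_0,\varphi)-c'\Big(\int_\O\varphi-\pi r^2\langle[\varphi]\rangle\Big).
$$
By \eqref{Basic} and \eqref{Corr}, the right hand side is at most $Cr^{7/4}b\|\varphi\|_a$. The energy estimate then gives, in $L^2(0,T)$,
\begin{equation}\label{Fine}
\|e_1\|_a+\|e\|_{L^2(\S)}=O(r^{7/4}b),\qquad\|e\|_{L^2(\Omega)}=O(rb).
\end{equation}
The second line of \eqref{Identity} is therefore $O(r^{11/4}b^2)$. By \eqref{B} and \eqref{Taylor},
$$
\int_\O v_0^2={\rm const}+2m_0m_1\int_\O w_0+O(r^2b^4),\qquad\cB(v_0,g)=m_1m_2(E-E_0)+O(r^2b^4+r^3b^2).
$$
In $\int_\O(v_0-\tau\widehat{\partial_tg})e$, the term $c\one_\O$ contributes ${\rm const}+O(r^3b^2)$. By \eqref{L1}, $e_1$ contributes $O(r^{13/4}b)$ in $L^2(0,T)$. By \eqref{Corr}, $\cC^0v_0$ contributes $m_0m_1\int_\O\cC^0w_0+O(r^{11/4}b^2)$. As $w=w_0+\cC^0w_0+\tau$ on $\O$, we conclude that
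\begin{equation}\label{Reduced}
J={\rm const}+A_1E-A_2\int_\O w+O\big(r^2b^2(r^{1/4}+b^2)\big),
\end{equation}
where $A_1=2\int_0^Tm_1m_2>0$ and $A_2=2\int_0^Tm_0m_1>0$.

\step{Step 4: The minimizers approach the top.}

Let now the position be arbitrary in $\cU_{r,\delta}$. We use the classical bounds
$$
0<\partial_yv_0\leq(\pi t)^{-1/2}e^{-y^2/(4t)}\quad(0\leq y<1),\qquad|\partial_y^2v_0|\leq C/t,\qquad\int_0^\infty|\partial_y^2v_0|\,dt\leq1 .
$$
They imply $0\leq\partial_yg\leq C$, $|\partial_y^2g|\leq1$, $|\partial_tg|_1\leq Ct^{-1/2}$ and $\int_0^T|\widehat{\partial_tg}|\leq1$. Since $|\ell_\psi(\varphi)|\leq Cr^{1/2}|\psi|_1\|\varphi\|_a$ and $y\geq\delta r$ on $\O$, equation \eqref{Eq-e} gives
$$
\sup_{t\leq T}\|e\|_{L^2(\Omega)}^2+\int_0^T\|e\|_a^2\leq Cr|\log r| .
$$
Furthermore, $\langle[e]\rangle=\langle[v]\rangle=-\frac{R}{2\pi r}\frac d{dt}\int_\O v$ is nonnegative, and its integral in time is at most $\tau$. By \eqref{L1} and \eqref{Corr}, both $\int_0^T\|e\|_{L^1(\O)}$ and $\int_0^T(e,\cC^0\partial_tg)$ are $o(r^2)$. The terms of \eqref{Identity} containing $\tau$, including the one in $\cB$, are $O(r^3)$, because $|e|\leq1$.

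The oscillation of $\partial_yv_0$ on $\O$ is at most $C\min(t^{-1/2},r/t)$, and that of $\partial_yg$ is at most $2r$. Hence, uniformly in the position,
$$
J=J_0-\pi r^2\int_0^Tv_0(t,h)^2dt+2\cB^0(y,y)\int_0^T(\partial_yv_0\,\partial_yg)(t,h)\,dt+\int_0^T\!\!\!\int_\S e^2+o(r^2).
$$
The last two integral terms are nonnegative by \eqref{B}. For $b=(1+\delta)r$ they are $o(r^2)$, by \eqref{Taylor} and \eqref{Fine}. As $\int_0^Tv_0(t,h)^2dt$ is strictly increasing in $h$, the minimizers satisfy $b\to0$ as $r\to0$, uniformly in $R$. By symmetry, we assume from now on that $\xi\leq1/2$ and $b\leq1/8$.

\step{Step 5: The rescaled stationary problem.}

We divide $(X,\eta)$ by $r$ and keep the same letters. The capsule becomes the unit disc $\D$, the top becomes $\{\eta=\beta\}$ and the left side becomes $\{X=-N\}$, where $\beta=b/r$ and $N=\xi/r$. We have
$$
r^{-2}(w_0-\tfrac12)=-\frac{\beta^2}2-\frac{X^2+\eta^2}4+p,\qquad p=\beta\eta+p_2,\qquad p_2=\frac{X^2-\eta^2}4 .
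$$
Let $\cH$ be the Hilbert space of harmonic functions on $\D$ modulo constants, with $(\sigma,\sigma')_\cH=\int_\D\nabla\sigma\cdot\nabla\sigma'$. Let $\sM$ multiply the homogeneous harmonic polynomials of degree $n$ by $1-\mu_n$. Since $r\leq r_c$, we have $0\leq\sM\leq I$ and
\begin{equation}\label{Gap}
1-\mu_2\geq1-(2-1/\kappa)^{-1}>0 .
\end{equation}
For $\sigma\in\cH$, let $G\sigma$ solve $-\Delta G\sigma=-\operatorname{div}(\one_\D\nabla\sigma)$ in the rescaled square, with the homogeneous mixed conditions, and put $\sP\sigma=(G\sigma)|_\D\in\cH$. We define $G_0$ and $\sP_0$ in the same way in the half plane $\{\eta<\beta\}$, with the Neumann condition and decay at infinity. The operator $\sP$ is self-adjoint, and the trace inequality in the annulus of radii $1$ and $1+\delta$ gives
$$
(\sP\sigma,\sigma)_\cH=\int|\nabla G\sigma|^2\geq(1+c_\delta)\|\sP\sigma\|_\cH^2,\qquad c_\delta>0 .
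$$
Hence $0\leq\sP\leq(1+c_\delta)^{-1}$, and
$$
\sT=(I-\sM\sP)^{-1}\sM=\sM^{1/2}\big(I-\sM^{1/2}\sP\sM^{1/2}\big)^{-1}\sM^{1/2}\qquad\hbox{satisfies}\qquad\sM\leq\sT\leq C .
$$
The same holds for $\sP_0$ and for the corresponding operator $\sT_0$.

Let $U$ be the function $r^{-2}(w_\S-w_0)$, extended harmonically to $\D$. On the $n$-th Fourier mode, $n\geq1$, the transmission conditions say that the normal derivative of $w_\S$ is $n\mu_n$ times its trace. On the mode $n=0$, the fluxes of $w_\S$ and $w_0$ agree. Computing the jump of $\partial_\nu U$, we find
$$
U=G\sigma,\qquad\sigma=\sM(p+\sP\sigma),\qquad\hbox{that is,}\quad\sigma=\sT p .
$$
Testing the equation of $U$ with $r^{-2}w_0$ gives $\int U=(\sigma,p)_\cH$. The angular mean of $r^{-2}(w_\O-w_0)-U$ in $\D$ depends only on $\kappa$, $R/r$ and the distance to the centre. Thus \eqref{Reduced} becomes
\begin{equation}\label{Rescaled}
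r^{-4}J={\rm const}+A_1(\sT p,p)_\cH+\pi A_2\Big(\frac{\beta^2}2-U(0)\Big)+O\big(\beta^2(r^{1/4}+b^2)\big).
\end{equation}

Near the capsule, the Green function of the square is the sum of the logarithmic kernel, of its three images in the top and left sides, and of a smooth function of the original variables. Therefore
\begin{equation}\label{Images}
G\sigma(X,\eta)=G_0\sigma(X,\eta)+G_0\sigma(-2N-X,\eta)+G_1\sigma(X,\eta),\qquad\|G_1\sigma\|_{C^1(\overline\D)}\leq Cr\|\sigma\|_\cH,
\end{equation}
for every $\sigma\in\cH$. At the origin, the logarithmic kernel contributes zero by the mean value property, and the poles of its images are at distance at least $1$ from $\D$. Hence $|G\sigma(0)|\leq C\|\sigma\|_\cH$, and $|U(0)|\leq C\beta$.

Up to the constant, the right hand side of \eqref{Rescaled} is bounded for $\beta=1+\delta$. By Step 4, it is at least $\pi A_2\beta^2/4-C\beta$ at a minimizer. The minimizers thus satisfy $\beta\leq\beta_0$, for a constant $\beta_0$.

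\step{Step 6: Attraction by the lateral wall.}

Let $\beta\leq\beta_0$, $\sigma_0=\sT_0p$ and $Z=X+i(\eta-\beta)$. For $|Z|>|Z'|$, the Neumann kernel of the half plane is
$$
-\frac1\pi\log|Z|+\frac1\pi\sum_{n\geq1}\frac1n\re(Z'^{\,n})\re(Z^{-n}).
$$
Since $\sigma_0$ is even in $X$, the term $n=1$ does not contribute to $G_0\sigma_0$. As $\frac12\re Z^2=p+p_2$ in $\cH$, we get, for large $|Z|$,
$$
G_0\sigma_0=\frac q\pi\re Z^{-2}+O(|Z|^{-3}),\qquad\nabla G_0\sigma_0=O(|Z|^{-3}),\qquad q=(\sT_0p,p+p_2)_\cH .
$$
By \eqref{Images}, $\sigma-\sigma_0=(I-\sM\sP)^{-1}\sM(\sP-\sP_0)\sigma_0$ is $O(N^{-3}+r)$ in $\cH$ for large $N$, and
$$
U(0)=G_0\sigma_0(0)+\frac q{4\pi N^2}+O(N^{-3}+r).
$$
Inserting this in \eqref{Rescaled}, we obtain, with $F$ and $q$ independent of $N$,
\begin{equation}\label{Final}
r^{-4}J=F-\frac{A_2\,q}{4N^2}+O(N^{-3}+r^{1/4}).
\end{equation}

It remains to bound $q$ from below. Let
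$$
\Psi=\frac{X\eta}2\ \hbox{ in }\D,\qquad\Psi=\frac{\eta(1-\eta^2)}{2X}\ \hbox{ in }\{|\eta|<1\}\setminus\D,\qquad\Psi=0\ \hbox{ elsewhere.}
$$
Then $\Psi\in H^1_0(\{|\eta|<1\})$ and
$$
\int|\nabla\Psi|^2=\frac\pi8+\frac12\int_{-1}^1\Big(\frac{(1-3\eta^2)^2}{\sqrt{1-\eta^2}}+\frac{\eta^2\sqrt{1-\eta^2}}3\Big)d\eta=\frac{5\pi}6=\frac{20}3\|p_2\|_\cH^2 .
$$
The field $(\partial_\eta\Psi,-\partial_X\Psi)$ equals $\nabla p_2$ in $\D$ and is orthogonal to gradients in the half plane. For $\rho\in\cH$, we pair it with $\one_\D\nabla\rho-\nabla G_0\rho$, whose squared $L^2$ norm is $((I-\sP_0)\rho,\rho)_\cH$. This gives
$$
(\rho,p_2)_\cH^2\leq\frac{20}3\|p_2\|_\cH^2\,((I-\sP_0)\rho,\rho)_\cH .
$$
We apply this to $\rho=\sT_0p_2=\sM f$, where $f=p_2+\sP_0\rho$. The number $Q=(\rho,p_2)_\cH=(1-\mu_2)(f,p_2)_\cH$ satisfies
$$
Q=((I-\sP_0)\rho,\rho)_\cH+(\sM(I-\sM)f,f)_\cH\geq\Big(\frac3{20}+\frac{\mu_2}{1-\mu_2}\Big)\frac{Q^2}{\|p_2\|_\cH^2}\geq\frac{3\,Q^2}{20(1-\mu_2)\|p_2\|_\cH^2}.
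$$
Hence $Q\leq\frac{20}3(1-\mu_2)\|p_2\|_\cH^2$. With $p_*=\beta\eta+\frac32p_2$, and using $\sT_0\geq\sM$, we deduce
$$
q=(\sT_0p_*,p_*)_\cH-\frac Q4\geq\Big(\frac94-\frac53\Big)(1-\mu_2)\|p_2\|_\cH^2 .
$$
By \eqref{Gap}, $q$ lies between two positive constants.

We can now fix $N_1\geq1+\delta$ and $c_1>0$ such that \eqref{Final} gives $r^{-4}J\leq F-2c_1+Cr^{1/4}$ for $N=N_1$. We then fix $N_2$ such that $r^{-4}J\geq F-c_1-Cr^{1/4}$ for $N\geq N_2$. For small $r$, a position with $N\geq N_2$ is thus strictly worse than the position with the same $\beta$ and $N=N_1$. Every minimizer with $\xi\leq1/2$ satisfies $\beta\leq\beta_0$ and $N\leq N_2$, and the theorem follows with $M=\beta_0+N_2$. \hfill$\blacksquare$

\begin{remark}
Formula \eqref{Reduced} explains the loss of symmetry. Since $J$ does not count the temperature of the capsule, it rewards positions in which the capsule stays cold. Near the top, an insulating capsule delays the heating along the wall, and a capsule close to a corner benefits from the delay caused by its mirror image. \hfill$\blacksquare$
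\end{remark}

\section{Comparison with the numerical results}\label{Sec-Comparison}

The optimization test of \cite[Section 3.2]{ADEJM} uses $\kappa=100$, $R=10^{-2}$, $T=0.5$ and a disc of area $0.1$. In this case
$$
r\approx0.178,\qquad r_c=1/99,\qquad\gamma\approx0.93,
$$
so that Theorem~\ref{ThmBall} and Theorem~\ref{ThmEig}~(a) apply. For any admissible clearance, the position found there by the gradient algorithm, centred and next to the heated side, is the unique global minimizer of the mean charging time and the unique global maximizer of the first eigenvalue.

\medskip
We have not proved that this position minimizes $J$ for this radius. Theorem~\ref{ThmJ} shows that such a statement cannot follow from the symmetry of the problem alone: with the same $\kappa$, $R$ and $T$ and a sufficiently small disc, the minimizers of $J$ come in mirror pairs near the two upper corners. Our proof gives no explicit value of $r_0$. We also do not know whether Theorem~\ref{ThmEig} holds under the sole assumption $r\geq r_c$.

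\end{document}
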